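# Optimal Consensus of Unknown Linear Multiagent Systems: Polylogarithmic Regret When the Agents Excite One Another

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning optimal consensus online for $N$ heterogeneous linear agents with unknown system matrices. The setting is linear-quadratic and unconstrained, with Gaussian process noise, shared state measurements, and a known stabilizing gain for each agent. The consensus cost need not be detectable, so the optimal closed loop may have no stability margin. We design an adaptive controller that uses the free consensus state for exploration. Its expected $T$-step regret against the infimal cost of stabilizing feedback is $O(N\min\{\sqrt T,1/\varrho\}\log^8(NT))$, where $\varrho$ is an explicit index of mutual excitation that the controller need not know. For the uniformly weighted consensus cost, $\varrho$ is bounded below independently of $N$ in two cases: first- or second-order agents with gains in a fixed positive interval, and sufficiently large networks whose agents share one equilibrium direction per input. The regret per agent is then $O(\log^8(NT))$. For $\varrho\le c/N$, a worst-case lower bound matches the general upper bound, up to logarithms and an additive $O(N)$ term.

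## I. Introduction

In optimal consensus, agents must reach agreement while minimizing a cost of disagreement and control effort [1]. Recent model predictive control (MPC) schemes treat the agreement state as a decision variable [2]. Jia, Bai, Shi and Shi [3] extend this approach to models identified from noisy offline data. They prove constraint satisfaction and practical consensus for first- and second-order agents whose only unknown is a scalar input gain. Their optimization concerns the identified model, which leaves open how close unknown agents can come to the optimum of the true network.

The usual measure of this loss is regret. For a single unstructured linear-quadratic (LQ) system with positive definite cost, a model error $\delta$ costs $O(\delta^2)$ per step [4], and the optimal regret is of order $\sqrt T$ [5]. Polylogarithmic regret is possible when prior structure makes the optimal feedback informative [6]–[9]. This boundary is studied in [10], [11], and singular input penalties provide another route [12]. For networks, square-root regret bounds appear in [13], [14]. In particular, [14] obtains Bayesian regret $\tilde O(N\sqrt T)$ for identical subsystems with a positive definite cost.

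The standard analysis perturbs a stable optimal closed loop, which consensus problems often lack. The cost ignores common motion, so a network of vehicles has optimal poles on the unit circle. Independently identified models generally lose these common modes. For agents of order $n$, we show that the loss of a fixed gain can then be of order $\delta^{1/n}$ instead of $\delta^2$.

Two questions therefore arise: *how much does it cost to learn optimal consensus without a stability margin*, and *how does this cost grow with the network?* Our contributions are the following.

1. We give an adaptive controller with regret $O(N\min\{\sqrt T,1/\varrho\}\log^8(NT))$ for general heterogeneous linear agents (Theorem 2). The constant involves neither a detectability margin nor $N$.
2. For the uniformly weighted cost, we bound $\varrho$ from below (Theorem 4). The regret per agent is polylogarithmic for the agent classes of [3] with gains in a fixed positive interval, and for all large networks with one shared equilibrium direction per input. The controller is not told this structure.
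3. For $\varrho\le c/N$, we prove a nearly matching worst-case lower bound (Theorem 3). Strictly stable agents can require regret of order $\min\{\sqrt T,N\}$ each. The common modes that make fixed designs fragile are thus also a source of cheap exploration.

Unlike [3], we impose no hard constraints, include process noise, and share the states at every step.

Several tools are borrowed. Penalizing the inverse data covariance follows [15], and the response calculus follows [16]. Probing only when the data are poor, with a fallback to a stabilizing gain, follows [7], [8]. The statistical estimates use [17] and the block argument of [18]. The main new steps are a logarithmic bound on the price of regularization, a recursion that contracts this price without a stability margin, and exploration through the consensus state.

**Notation:** The constants $C,c>0$ may change between occurrences. Unless stated otherwise, they depend only on the agent dimensions $n,m$ and the number $g$ in Assumption 1. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|x\|_P^2=x^\top Px$. For a sequence, $\|\cdot\|$ is the $\ell^2$ norm. Transfer matrices are functions of $q$, and $\int$ denotes the average over $|q|=1$. Their $H_2$ and $H_\infty$ norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We put $\Pi_N=I_N-\mathbf 1\mathbf 1^\top/N$ and $\Pi=\Pi_N\otimes I_n$.

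## II. Preliminaries and Problem Formulation

### A. System Model and Consensus Cost

Consider $N\ge2$ agents
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\qquad x_i(0)=0,$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and independent noises $w_i(t)\sim\mathcal N(0,I)$. The matrices $\Theta_i=[A_i\ B_i]$ are unknown. Let $A,B$ be the block-diagonal network matrices, and put $\Theta=[A\ B]$, $\zeta=\operatorname{col}\{x,u\}$ and $\zeta_i=\operatorname{col}\{x_i,u_i\}$.

**Assumption 1.** A block-diagonal gain $K_0$ and a number $g\ge1$ are known such that $\|\Theta\|\le g$, $\|K_0\|\le g$, the matrix $A+BK_0$ is Schur stable, and $\|(qI-A-BK_0)^{-1}\|_\infty\le g$.

This is a condition on each agent separately. The blocks of $K_0$ play the role of the ancillary gains in [3].

Minimizing the stage cost of [3] over the consensus state leaves a quadratic form that vanishes at agreement. After scaling, we therefore consider
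$$\|\zeta\|_{\bar Q}^2=\|x\|_Q^2+\|u\|^2,\qquad 0\preceq Q\preceq I,\quad Q(\mathbf 1\otimes I_n)=0 .$$
Uniform weights give $\min_z\sum_i\|x_i-z\|^2$, that is, $Q=\Pi$. Normalized Laplacian costs are also covered.

### B. Benchmark and Learning Problem

Let $J(K)\in[0,\infty]$ be the average cost of $u=Kx$. Let $P^\star$ be the limit, as $\varepsilon\downarrow0$, of the stabilizing Riccati solutions for the weights $\bar Q+\varepsilon I$. Then $\|x\|^2_{P^\star}$ is the infimal cost of square-summable noise-free trajectories from $x$. Put
$$J^\star=\operatorname{tr}P^\star=\inf_{K\text{ stabilizing}}J(K),\qquad K^\star=-(I+B^\top P^\star B)^{-1}B^\top P^\star A .$$
The gain $K^\star$ need not be stabilizing.

**Problem 1.** Given $Q,K_0,g$ and $T$, design a causal state-feedback policy with small regret
$$\operatorname{Reg}_T=\mathbb E\sum_{t<T}\|\zeta(t)\|^2_{\bar Q}-TJ^\star .$$

The next result relates this benchmark to the unrestricted optimum.

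**Proposition 1.** Under Assumption 1, every policy, even one that knows $\Theta$, satisfies
$$\operatorname{Reg}_T\ge-CN\log\big(2+\mathbb E\|x(T)\|^2\big).$$
If $Q=\Pi$ and some $A_i$ has spectral radius at most one, every policy satisfies $\operatorname{Reg}_T\ge-CN\log(NT)$.

*Proof:* See Appendix B.

### C. Excitation Index

Let $\mathcal Z=\bigcap_i\ker(A_i-I)$ be the space of shared unforced equilibria, with orthogonal projector $\Pi_{\mathcal Z}$. For a gain $K$ with $m\times n$ blocks $K^{ij}$, define
$$\varrho_i(K)=\lambda_{\min}\Big(\sum_{j\ne i}K^{ij}(K^{ij})^\top+K^{ii}\Pi_{\mathcal Z}(K^{ii})^\top\Big),\qquad\varrho=\min_i\varrho_i(K^\star).$$
An isolated agent under a fixed gain cannot distinguish the effects of $A_i$ and $B_i$, because $u_i$ is a function of $x_i$. The first term measures how the other agents' noise breaks this dependence. The second measures how a shift of the consensus state breaks it.

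## III. Adaptive Algorithm with a Randomized Consensus State

### A. Design from a Fixed Model

Write $\mathcal K(\hat\Theta,M)$ for the infinite-horizon LQ gain of the model $\hat\Theta$ with stage cost $\|\zeta\|_M^2$. We first determine the worst-case exponent of the model error.

**Theorem 1.** There are $C_0,\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.

(i) Under Assumption 1, if $\|\hat\Theta-\Theta\|\le\delta$, then $K=\mathcal K(\hat\Theta,\bar Q+C_0\delta^2I)$ is stabilizing and $J(K)-J^\star\le CN\delta^{1/n}$.

(ii) Let $Q=\Pi$, and let every agent be the integrator chain $A_i=I+\sum_{j<n}e_je_{j+1}^\top$, $B_i=e_n$. If a gain $K$ has finite cost on every network within distance $\delta$, then $J(K)-J^\star\ge c\delta^{1/n}$ on the integrator network.

*Proof:* See Appendix B.

### B. Algorithm Design

Our controller alternates between weakening the regularization and collecting data. A weaker penalty allows larger common motion, whose observation justifies a still weaker penalty.

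Fix sufficiently large even integers $c_1,c_2,c_3$, depending only on $n,m,g$. Set
$$\Lambda=\lceil c_1\log(NT)\rceil,\quad\lambda=c_2\Lambda^5,\quad L_0=c_3\Lambda\lambda,\quad\varepsilon=T^{-2n},\quad R=(NT)^{n+2}.$$
Epoch $k\ge0$ starts at $t_k$, has length $L_k=2^{\lfloor k/\Lambda\rfloor}L_0$, and consists of $\Lambda^2$ equal blocks. The last epoch is cut at time $T$. Put $s_k=(L_0/L_k)^{1/2}$.

**Algorithm 1.** Epoch $0$ uses $K_0$, $z=0$ and $V_{i,0}=I$, and performs only steps 4 and 5. Later epochs perform all steps.

1. *Identification.* Each agent computes and shares
$$V_{i,k}=I+\sum_{t<t_k}\zeta_i(t)\zeta_i(t)^\top,\qquad\hat\Theta_{i,k}=\sum_{t<t_k}x_i(t+1)\zeta_i(t)^\top V_{i,k}^{-1}.$$
2. *Design.* Define $W_k$ by $\|\zeta\|_{W_k}^2=\lambda\sum_i\zeta_i^\top V_{i,k}^{-1}\zeta_i$. Set $M_k=\bar Q+\varepsilon I+W_k$ and $K_k=\mathcal K(\hat\Theta_k,M_k)$.
3. *Consensus state.* Put
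$$h_k=L_0\sum_i\|V_{i,k}^{-1}\|,\qquad Z_k=\Big(I+h_k^{-1}\sum_i(\hat A_{i,k}-I)^\top(\hat A_{i,k}-I)\Big)^{-1}.$$
At the start of each block, draw a fresh common $z\sim\mathcal N(0,Z_k)$.
4. *Triggered probing.* If $\lambda_{\min}(V_{i,k})<s_kL_k$, agent $i$ draws independent $\nu_i(t)\sim\mathcal N(0,s_kI)$ throughout the epoch. Otherwise $\nu_i=0$.
5. *Control.* Apply $u=K_k(x-\mathbf 1\otimes z)+\nu$.

*Safeguard.* After epoch $0$, if step 2 has no stabilizing Riccati solution, or if $\|K_k\|>R$ or $\|x(t)\|>R$, use $u=K_0x$ from then on.

Models are exchanged at most $\Lambda^2$ times, and each exchange is followed by one Riccati computation.

## IV. Closed-Loop Analysis

### A. Regret Bounds

The following is our main result. We interpret $1/0$ as $\infty$.

**Theorem 2.** Under Assumption 1, for all $N\ge2$ and $T\ge1$, Algorithm 1 satisfies
$$\operatorname{Reg}_T\le CN\min\{\sqrt T,\,1/\varrho\}\log^8(NT),$$
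where $C$ depends only on $n,m,g$.

*Proof:* See Appendix C.

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $T\ge1$, $0<r\le c/N$ and $Q=\Pi$. For every policy, there is a network of scalar agents that satisfies Assumption 1 with $K_0=0$ and $g=2$, has $\varrho\ge r$, and incurs
$$\operatorname{Reg}_T\ge cN\min\{\sqrt T,\,1/r\}-CN .$$

*Proof:* See Appendix D.

### B. Networks with Polylogarithmic Regret

**Theorem 4.** Let $Q=\Pi$.

(a) Under Assumption 1, if $\dim\mathcal Z\ge m$ and $N\ge N_0(n,m,g)$, then $\varrho\ge c$. Hence Algorithm 1 has $\operatorname{Reg}_T\le CN\log^8(NT)$.

(b) Suppose $A_i=A_\circ$ and $B_i=\theta_iB_\circ$, where $(A_\circ,B_\circ)$ is stabilizable, $A_\circ$ is invertible, $B_\circ$ has full column rank, and $\theta_i\in[\underline\theta,\bar\theta]\subset(0,\infty)$. Then $\varrho\ge c/N$ for all $N\ge2$, where $c$ depends only on $A_\circ,B_\circ,\underline\theta,\bar\theta$.

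(c) If $m\le n$, then $\varrho>0$ for Lebesgue-almost every stabilizable network.

*Proof:* See Appendix E.

**Remark 1.** Almost every network is detectable, and there polylogarithmic regret with a system-dependent constant is in line with [6], [9], [11]. No network in (a) is detectable.

## V. Examples

Throughout this section, $Q=\Pi$.

### A. First- and Second-Order Agents

The two agent classes of [3] have $B_i=\theta_iB_\circ$, with
$$(A_\circ,B_\circ)=(I,I)\qquad\text{or}\qquad(A_\circ,B_\circ)=\left(\begin{bmatrix}I&\delta_sI\\0&I\end{bmatrix},\begin{bmatrix}\delta_s^2I/2\\\delta_sI\end{bmatrix}\right),$$
where $\delta_s$ is the sampling interval. Let $\theta_i\in[\underline\theta,\bar\theta]\subset(0,\infty)$. The local gains $-I/\bar\theta$ and $-[I\ \ \delta_sI]/(\bar\theta\delta_s^2)$, respectively, satisfy Assumption 1 with $g$ independent of $N$.

Theorem 4(a) applies for $N\ge N_0$, and part (b) covers smaller $N$. Thus $\operatorname{Reg}_T/N=O(\log^8(NT))$ uniformly over $N\ge2$. By Proposition 1, the same bound holds against the best policy that knows the dynamics.

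### B. Vehicles with Different Internal Dynamics

Let the first $m$ state coordinates be positions, and suppose the dynamics are translation invariant:
$$A_i=\begin{bmatrix}I_m&*\\0&*\end{bmatrix}.$$
The starred blocks and $B_i$ may describe different drag, actuator lag or flexible modes for each agent. Under Assumption 1 and for $N\ge N_0$, Theorem 4(a) again gives $O(\log^8(NT))$ regret per agent.

## VI. Conclusion

In the unconstrained Gaussian setting with shared states and known stabilizing gains, optimal consensus can be learned with polylogarithmic regret whenever $\varrho>0$, without detectability. For the uniform cost and large networks with $m$ shared equilibrium directions, the regret per agent is also polylogarithmic in $N$.

We have not optimized the logarithmic exponent. Our lower bound is a worst-case statement for $\varrho\le c/N$. Hard constraints and intermittent state exchange are not treated.

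## Appendix A – Preliminary Lemmas

Call a plant *regular* if it satisfies Assumption 1, for the same $K_0$, with $2g$ in place of $g$. By the small-gain theorem, every plant within $1/(4g^2)$ of $\Theta$ is regular. Call a weight $M$ *admissible* if $\operatorname{blkdiag}\{0,I\}\preceq M\preceq3I$, and write $E=M^{1/2}$.

For a regular plant and an admissible $M\succ0$, the Riccati solution $P$ and the optimal gain $K$ satisfy
$$\|E\zeta\|^2+\|\Theta\zeta\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2\quad\text{for all }\zeta,\qquad S\succeq I.\tag{1}$$
Comparison with $K_0$ gives $K^\top K\preceq P\preceq\bar pI$, where $\bar p=12g^2(1+g^2)$. These facts pass to the limit $(\bar Q,P^\star,K^\star)$. For the true plant, write $J_M=\operatorname{tr}P$.

The *response* of a stabilizing gain $K$ is
$$\Phi(q)=\operatorname{col}\{I,K\}(qI-A-BK)^{-1}=\sum_{l\ge1}\Phi[l]q^{-l}.$$
Thus $J(K)=\|\bar Q^{1/2}\Phi\|_2^2$. Put $I_u=\operatorname{col}\{0,I\}$ and $\Psi=\Phi B+I_u$. We use three standard facts.

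- **(F1)** If $qx=\Theta\zeta+\xi$ and $|q|=1$, then $\zeta=\Phi\xi+\Psi v$ with $v=u-Kx$. If $K$ is optimal for $M$, then $\|v\|\le\|E\Psi v\|$. Indeed, the $P$-terms cancel when (1) is applied to $\Psi v$.
- **(F2)** Square-summable noise-free trajectories from a given state form an affine space, so the optimal one obeys the Pythagorean identity. In particular, let $\Phi$ be optimal for $M$. Every stable strictly proper $\Phi'$ with $(q[I\ 0]-\Theta)\Phi'=I$ satisfies $\|E\Phi'\|_2^2=J_M+\|E(\Phi'-\Phi)\|_2^2$.
- **(F3)** Every stabilizing $K$ satisfies $J(K)-J^\star\ge\|K-K^\star\|_F^2$. To see this, average (1) for $P^\star$ over the stationary law, whose state covariance dominates $I$.

**Lemma 1 (Uniform gain).** Take a regular plant, an admissible $M$, a horizon $\tau$ and a terminal weight $0\preceq P_\tau\preceq\bar pI$. Let $P_t$ be the Riccati iterates. Under the optimal feedback, the system $x(t+1)=\Theta\zeta(t)+d(t)$ satisfies
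$$Y:=\Big(\sum_{t<\tau}\|E\zeta(t)\|^2+\|x(\tau)\|_{P_\tau}^2\Big)^{1/2}\le\|x(0)\|_{P_0}+\gamma\|d\|,$$
where $\gamma\ge1$ depends only on $g$. In particular, for $M\succ0$, the optimal response has $\|E\Phi\|_\infty\le\gamma$.

*Proof:* The free response has $Y=\|x(0)\|_{P_0}$, so by superposition we may take $x(0)=0$. Comparison with $K_0$ gives $P_t\preceq CI$. Put $p(t)=P_{t+1}\Theta\zeta(t)$. Summing the time-varying form of (1) yields
$$Y^2=\sum_{t<\tau}\big(2d(t)^\top p(t)+\|d(t)\|^2_{P_{t+1}}\big).$$
Differentiating that form at the optimal input gives $M\zeta(t)+\Theta^\top p(t)=\operatorname{col}\{P_tx(t),0\}$. Multiply by $[I\ K_0^\top]$ to obtain
$$p(t-1)=(A+BK_0)^\top p(t)+[I\ K_0^\top]M\zeta(t)-P_td(t-1),$$
with $p(\tau-1)=P_\tau(x(\tau)-d(\tau-1))$. This backward recursion has $\ell^2$ gain at most $2g$, so $\|p\|\le C(Y+\|d\|)$. Hence $Y^2\le C\|d\|(Y+\|d\|)$, which proves the bound. For the last claim, take $P_\tau=P$. ∎

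Define $\mathcal H(X)=\int\log\det(I+X^*X)$, and note that $\mathcal H(X)\le\|X\|_2^2$.

**Lemma 2 (Price of regularization).** Let $M\succ0$ and $M+W$ be admissible, with $W\succeq0$. Let $\Phi$ be optimal for $M$. Then
$$J_{M+W}-J_M\le C\,\mathcal H(W^{1/2}\Phi).\tag{2}$$
Moreover, for $0<\varepsilon\le1$,
$$J_{\bar Q+\varepsilon I}-J^\star\le CN\varepsilon^{1/(2n)}.\tag{3}$$

*Proof:* Put $X=W^{1/2}\Phi$. Spectral factorization gives a real rational $F$, stable and proper together with its inverse, such that $F^*(I+X^*X)F=I$ on the circle. Multiplying on the right by an orthogonal matrix, we may assume $F(\infty)\succ0$. Jensen's formula gives $\mathcal H(X)=-2\log\det F(\infty)$. Therefore
$$\|I-F\|_2^2+\|XF\|_2^2=2\operatorname{tr}(I-F(\infty))\le\mathcal H(X).$$

Let $\Phi_0$ be the response of $K_0$, and put $\Phi'=\Phi F+\Phi_0(I-F)$. By (F2) and Lemma 1,
$$\|E\Phi'\|_2^2=J_M+\|E(\Phi_0-\Phi)(I-F)\|_2^2\le J_M+C\|I-F\|_2^2.$$
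Also $\|W^{1/2}\Phi'\|_2^2\le2\|XF\|_2^2+C\|I-F\|_2^2$. The two left sides sum to at least $J_{M+W}$, which proves (2).

For (3), take $M=\bar Q+\varepsilon'I$ with $0<\varepsilon'\le1$, and $W=\varepsilon I$. The input part $\Phi_u$ of $\Phi$ is bounded by $\gamma$. The state part is $G(B\Phi_u+I)$, where $G=(qI-A)^{-1}$. Thus $\Phi\Phi^*\preceq C\operatorname{blkdiag}\{GG^*,I\}$ almost everywhere.

By Cramer's rule, the $i$th block of $G$ has norm at most $C/\prod_j|q-\mu_{ij}|$, where the $\mu_{ij}$ are the eigenvalues of $A_i$. Using $1+\prod_ja_j\le\prod_j(1+a_j)$, we get
$$\mathcal H(\sqrt\varepsilon\,\Phi)\le CN\varepsilon+n\sum_{i,j}\int\log\Big(1+\frac{C\varepsilon^{1/n}}{|q-\mu_{ij}|^2}\Big).$$
We have $|q-\mu|\ge|\sin((\arg q-\arg\mu)/2)|$ and $\int_{\mathbb R}\log(1+a^2/\omega^2)\,d\omega=2\pi a$. Hence each integral is at most $C\varepsilon^{1/(2n)}$. Apply (2) and let $\varepsilon'\downarrow0$. ∎

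**Lemma 3 (Regularized design).** Let $0\prec W\preceq2I$ and $M=\bar Q+W$. Suppose $\Delta=\Theta-\hat\Theta$ satisfies $\Delta^\top\Delta\preceq(\eta/\gamma)^2W$, with $0<\eta\le\eta_0:=1/(12g^2)$. Then $\hat K=\mathcal K(\hat\Theta,M)$ stabilizes $\Theta$, its true response has $\|E\Phi\|_\infty\le2\gamma$, and
$$J(\hat K)-J^\star\le C(J_M-J^\star+\operatorname{tr}W).\tag{4}$$
Let $\hat P$ be the model's Riccati solution. Along $x(t+1)=(A+B\hat K)x(t)+d(t)$, with $\zeta=\operatorname{col}\{x,\hat Kx\}$,
$$\Big(\sum_{t<\tau}\|E\zeta(t)\|^2+\|x(\tau)\|^2_{\hat P}\Big)^{1/2}\le\frac{\|x(0)\|_{\hat P}+\gamma\|d\|}{1-\eta}.\tag{5}$$

*Proof:* The model is regular. Apply Lemma 1 to it with disturbance $d+\Delta\zeta$, and use $\gamma\|\Delta\zeta\|\le\eta\|E\zeta\|$. This gives (5), hence stability and the $H_\infty$ bound.

Let $\Phi_M,\Psi_M$ belong to the true optimal gain for $M$. For $G\in\{\Phi,\Phi_M\}$, put $D=\Delta G$ and $Y_G=(EG)^*EG$. Then $\|D\|_\infty\le1/2$ and $\|Y_G\|\le4\gamma^2$. The corresponding gain stabilizes the model, with response $G(I+D)^{-1}$. Since $(I+D)^{-1}=I-D+D(I+D)^{-1}D$,
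$$\Big|\,\|EG(I+D)^{-1}\|_2^2-\|EG\|_2^2+2\operatorname{Re}\int\operatorname{tr}(Y_GD)\Big|\le32\gamma^2\|D\|_2^2 .$$

Put $e=\|E(\Phi-\Phi_M)\|_2$ and $a=\|\Delta\Phi_M\|_2$. Optimality of $\hat K$ for the model, together with (F2), gives
$$e^2\le2\Big|\int\operatorname{tr}\big[(Y_\Phi-Y_{\Phi_M})\Delta\Phi_M+Y_\Phi\Delta(\Phi-\Phi_M)\big]\Big|+32\gamma^2\big(\|\Delta\Phi\|_2^2+a^2\big).$$
Here $\|Y_\Phi-Y_{\Phi_M}\|_2\le3\gamma e$ and $\|\Delta\Phi\|_2\le a+\eta e/\gamma$. By (F1), $\Phi-\Phi_M=\Psi_MU$ with $\|U\|_2\le e$. Also $\|\Delta\Psi_M\|_2\le ga+\|\Delta\|_F$. Consequently,
$$e^2\le Ce(a+\|\Delta\|_F)+Ca^2+64\eta^2e^2 .$$
As $64\eta^2<1/2$, we obtain $e^2\le C(a^2+\|\Delta\|_F^2)$. Finally,
$$a^2\le\|W^{1/2}\Phi_M\|_2^2\le J_M-J^\star,\qquad\|\Delta\|_F^2\le\operatorname{tr}W,\qquad J(\hat K)\le J_M+e^2 .$$
These prove (4). ∎

## Appendix B – Proofs of Proposition 1 and Theorem 1

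*Proof of Proposition 1:* Let $\phi(s)$ be the optimal expected $T$-step cost with terminal penalty $s\|x(T)\|^2$, where $0<s\le\bar p$. By (1), $\phi(\bar p)\ge TJ^\star$.

Under the policy optimal for $s$, the map $w\mapsto\sqrt s\,x(T)$ has norm at most $\gamma$ by Lemma 1, and rank at most $nN$. Thus $s\,\mathbb E\|x(T)\|^2\le nN\gamma^2$, and $\phi(2s)\le\phi(s)+nN\gamma^2$. For every $j\ge0$, any policy therefore has cost at least
$$TJ^\star-jnN\gamma^2-2^{-j}\bar p\,\mathbb E\|x(T)\|^2 .$$
Choose $j=\lceil\log_2(1+\mathbb E\|x(T)\|^2)\rceil$.

For the second claim, it suffices to consider the policy minimizing the $T$-step cost, which is at most $CNT$. If $A_i$ has spectral radius at most one, its Schur form gives $\|A_i^t\|\le C(1+t)^n$. Hence $\mathbb E\|x_i(T-1)\|^2\le(NT)^C$. Since $\|x_j-x_i\|\le2\|\Pi x\|$, also $\mathbb E\|x(T)\|^2\le(NT)^C$. The first claim now applies. ∎

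*Proof of Theorem 1:* Part (i) follows from (3) and (4), with $C_0=(\gamma/\eta_0)^2$.

For (ii), observe that if $J(K)<\infty$, every closed-loop eigenvector with eigenvalue of modulus at least one satisfies $Kx=0$ and $\Pi x=0$. Its eigenvalue is then shared by all $A_i$. In particular, the closed loop of the integrator network has spectral radius at most one.

An orthogonal change of agent coordinates splits this network into $N-1$ copies with state weight $I$ and one copy with weight zero. The last has infimal cost zero, since integrators can be brought to rest with arbitrarily little input energy.

Let $U=K(qI-A-BK)^{-1}B$. Let $U_d$ be the analogous scalar function for one agent under its unit-weight LQ gain. With $\mu=J(K)-J^\star$, (F2) gives $\|U-U_d\Pi_N\|_2^2\le\mu$.

Put $r=(\delta/4)^{1/n}$ and $q=1+r$. By the Cauchy–Schwarz inequality, $\|U(q)-U_d(q)\Pi_N\|\le\sqrt{\mu/(2r)}$. Moreover, $1+U_d(q)=O(r^n)$, because it is the ratio of the open- and closed-loop characteristic polynomials.

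Suppose $\mu\le cr$. For small $c$ and $\delta$, the real matrix $I+U(q)$ lies within $1/10$ of the rank-one orthogonal projector $I-\Pi_N$. It therefore has a real eigenpair $(a,v)$ with $a\ge1/2$.

The nonzero vector $x=(qI-A-BK)^{-1}Bv$ satisfies $(qI-A)x=aBv$, so $e_1^\top x_i=av_i/r^n$. Thus $q>1$ becomes a closed-loop eigenvalue when $(r^n/a)e_ne_1^\top$ is added to every $A_i$. This perturbation has norm at most $\delta/2$. A further small perturbation removes all eigenvalues shared by $A_1$ and $A_2$ while preserving instability. The cost is then infinite, a contradiction. ∎

## Appendix C – Proof of Theorem 2

Since $\varrho\le C$ and epoch $0$ costs at most $CNL_0$, we may assume $T>L_0$. Generic constants do not depend on $c_1,c_2,c_3$ until the last line. Put
$$\eta=\Lambda^{-2}\le\eta_0,\qquad\bar h_k=N\min\{s_k,s_k^2/\varrho\}.$$
There are at most $1/\eta$ epochs, and $L_k\le2T$. Thus
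$$N/T\le Ns_k^2\le C\bar h_k,\qquad\bar h_j\le2\bar h_k\quad(k-\Lambda\le j\le k).\tag{6}$$
Let $P_k$ be the Riccati solution in step 2 and $\Phi_k$ the true response of $K_k$. Put $E_k=M_k^{1/2}$, $\Delta_k=\Theta-\hat\Theta_k$ and $D_k=J(K_k)-J^\star$.

**Step 1: Good events and stability.** Generate $w,\nu,z$ from independent standard normal variables. For a block of epoch $k$, run without the safeguard, define
$$\Gamma_{i,k}=\sum_{t\text{ in the block}}\operatorname{Cov}\big(\zeta_i(t)\mid\text{the past at the start of the block}\big).$$
The conditioning excludes the new $z$. This matrix is the same for all blocks of the epoch.

Let $\mathcal G_k$ be the event, determined at time $t_k$, that the following hold for all $i$.

- (G1) Every standard normal variable used before $t_k$ has square at most $2\Lambda$.
- (G2) $\|\Delta_{i,j}V_{i,j}^{1/2}\|^2\le C(\Lambda+\log\det V_{i,j})$ for $1\le j\le k$.
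- (G3) $V_{i,j+1}\succeq c\Lambda^2\Gamma_{i,j}$ for $j<k$.

Let $\mathcal G$ be the last of these events, with (G1) extended to time $T$.

We show by induction that on $\mathcal G_k$, $k\ge1$, the safeguard has not fired and
$$W_k\preceq\dots\preceq W_1\preceq I,\qquad\Delta_k^\top\Delta_k\preceq(\eta/\gamma)^2W_k.\tag{7}$$
All agents probe with unit variance in epoch $0$, so (G3) gives $V_{i,1}\succeq cL_0I$. This proves the first part for large $c_3$.

Before the safeguard fires, (G1) makes the data polynomially bounded in $NT$. Hence (G2) gives $\Delta_k^\top\Delta_k\preceq(C\Lambda/\lambda)W_k$, which proves the second part for large $c_2$. Lemma 3 therefore applies with $W=\varepsilon I+W_k$, and $\|K_k\|\le C$.

For $k\ge2$, apply $K_{k-1}$ to the model $\hat\Theta_k$. Relative to $\hat\Theta_{k-1}$, this creates a disturbance of norm at most $(2\eta/\gamma)\|E_{k-1}\zeta\|$. Lemma 1 and $M_k\preceq M_{k-1}$ give
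$$P_k\preceq(1-2\eta)^{-2}P_{k-1}.\tag{8}$$

Within epoch $k$, put $\tilde x=x-\mathbf 1\otimes z(t)$, taking $z=0$ at the epoch's endpoint. Then $\tilde x(t+1)=(A+BK_k)\tilde x(t)+d(t)$, where
$$d(t)=w(t)+B\nu(t)+(A-I)(\mathbf 1\otimes z(t))+\mathbf 1\otimes(z(t)-z(t+1)).\tag{9}$$
While (G1) holds, $\|d\|^2\le CNT\Lambda$. Iterating (5) and (8) over at most $1/\eta$ epochs gives $\varepsilon\|\tilde x(t)\|^2\le CNT\Lambda^5$. As $T>L_0$, this implies $\|x(t)\|\le R$ and completes the induction.

**Step 2: Probability of failure.** Condition (G1) fails with probability at most $CNTe^{-\Lambda}$.

By [17, Theorem 2], with probability at least $1-e^{-\Lambda}$, the error of a given row of the ridge estimate has $V$-norm at most $(\log\det V+2\Lambda)^{1/2}+g$ at all times. A union bound over the rows gives (G2).

For (G3), condition on the past at $t_k$, on $\mathcal G_k$, and fix a unit vector $e$. Given the past at the start of a block, $X=\sum_t(e^\top\zeta_i(t))^2$ is the squared norm of a Gaussian vector. Hence $\mathbb EX^2\le3(\mathbb EX)^2$. By the Paley–Zygmund inequality, $X\ge e^\top\Gamma_{i,k}e/2$ with conditional probability at least $1/12$. By Azuma's inequality, this occurs in at least $\Lambda^2/24$ blocks, except with probability $\exp(-c\Lambda^2)$.

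By (5) and (9), or by Assumption 1 when $k=0$, we have $\|\Lambda^2\Gamma_{i,k}\|\le(NT)^C\le\exp(\Lambda)$. The same bound holds for the epoch's Gram matrix under (G1). Take a net of the unit sphere with mesh $\exp(-\Lambda)/4$ and at most $\exp(C\Lambda)$ points. The approximation error is absorbed by the identity term in $V_{i,k+1}$. For large $c_1$, a union bound proves (G3), and
$$\mathbb P(\mathcal G^c)\le(NT)^Ce^{-\Lambda}.$$

The safeguard bounds the total cost by $(NT)^C$ times one plus the sum of squares of all the normal variables. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $1$ to the expected cost when $c_1$ is large.

**Step 3: Information gained in an epoch.** Work on $\mathcal G_{k+1}$, with $k\ge1$. Write $b=L_k/\Lambda^2$, $K=K_k$ and $e=\operatorname{col}\{e_x,e_u\}$. Let $\sigma_i^2\in\{0,s_k\}$ be the probing variance. Keeping only the most recent noises in (G3) gives
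$$L_k\Big(\|e_x+(K^{ii})^\top e_u\|^2+\sum_{j\ne i}\|(K^{ij})^\top e_u\|^2+\sigma_i^2\|e_u\|^2\Big)\le C\|e\|^2_{V_{i,k+1}}.\tag{10}$$
Together with the probing rule, this gives $V_{i,k+1}\succeq cs_kL_kI$, whether or not agent $i$ probes.

We next use the consensus state. For $v\in\mathcal Z$, (7) yields
$$\sum_i\|(\hat A_{i,k}-I)v\|^2\le\sum_i\|\Delta_{i,k}\|^2\|v\|^2\le h_k\|v\|^2 .$$
Hence $\Pi_{\mathcal Z}Z_k^{-1}\Pi_{\mathcal Z}\preceq2I$, which is equivalent to $Z_k\succeq\Pi_{\mathcal Z}/2$.

At the $l$th step of a block, the response of $\zeta$ to $z=v$ is
$$\operatorname{col}\{\mathbf 1\otimes v,0\}-\Phi_k[l](\mathbf 1\otimes v).$$
Let $f_{i,l}^v$ be agent $i$'s part of $\Phi_k[l](\mathbf 1\otimes v)$. With $v$ ranging over an orthonormal basis of $\mathcal Z$, put
$$a_i=\lambda\sum_{v,l}\|f_{i,l}^v\|^2_{V_{i,k}^{-1}}.$$
Since $\|W_k^{1/2}\Phi_k\|_\infty\le2\gamma$, we have $\sum_ia_i\le CN$. The response formula and the Cauchy–Schwarz inequality give
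$$b\|\Pi_{\mathcal Z}e_x\|^2\le4e^\top\Gamma_{i,k}e+2(a_i/\lambda)\|e\|_{V_{i,k}}^2 .$$
Multiply by $\Lambda^2\le\lambda$ and use (G3) to obtain
$$L_k\|\Pi_{\mathcal Z}e_x\|^2\le C(1+a_i)\|e\|^2_{V_{i,k+1}}.\tag{11}$$

Now $\|\Pi_{\mathcal Z}(K^{ii})^\top e_u\|\le\|e_x+(K^{ii})^\top e_u\|+\|\Pi_{\mathcal Z}e_x\|$. Combining (10) and (11), we get
$$L_0\|V_{i,k+1}^{-1}\|\le C\min\Big\{s_k,\ \frac{(1+a_i)s_k^2}{\varrho_i(K_k)}\Big\}.\tag{12}$$

Let $r_i$ be the Frobenius norm of the $i$th block row of $K_k-K^\star$. The minimum in (12) is at most
$$4(1+a_i)\min\{s_k,s_k^2/\varrho\}+4r_i^2 .$$
This is immediate if $\varrho\le s_k$. If $\varrho>s_k$ and $r_i^2\le\varrho/4$, singular-value perturbation gives $\varrho_i(K_k)\ge\varrho/4$. In the remaining case, $s_k<\varrho<4r_i^2$. Summing over $i$ and using (F3) gives
$$h_{k+1}\le C(\bar h_k+D_k).\tag{13}$$

We also need a bound on $S_k=W_{k+1}^{1/2}[\Phi_k\ \ I_u]$. The matrix $\Gamma_{i,k}$ dominates agent $i$'s diagonal block of $(b/2)\sum_{l\le b/2}\Phi_k[l]\Phi_k[l]^\top$. Thus (G3) implies
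$$\sum_{l\le b/2}\|W_{k+1}^{1/2}\Phi_k[l]\|_F^2\le CN\lambda/L_k .$$
The Hankel matrix of $W_{k+1}^{1/2}\Phi_k$ has rank at most $nN$ and norm at most $2\gamma$. Its squared Frobenius norm is $\sum_ll\,\|W_{k+1}^{1/2}\Phi_k[l]\|_F^2$. The terms with $l>b/2$ therefore contribute at most $CN/b$ to $\|S_k\|_2^2$. Adding $\operatorname{tr}W_{k+1}$ gives
$$\|S_k\|_2^2\le C(\lambda/L_0)(h_{k+1}+Ns_k^2).\tag{14}$$

**Step 4: Contraction of the regularization cost.** Let $\Phi^\varepsilon$ be the true optimal response for $\bar Q+\varepsilon I$, and put $X_k=W_k^{1/2}\Phi^\varepsilon$. Fix $|q|=1$. Let $\zeta=\Phi^\varepsilon(q)\xi$ and $v=u-K_kx$.

Since $qx=\hat\Theta_k\zeta+(\xi+\Delta_k\zeta)$, (F1) and Lemma 1 for the model give
$$\|v\|\le\|E_k\zeta\|+\gamma\|\xi+\Delta_k\zeta\|\le2\|E_k\zeta\|+\gamma\|\xi\|.$$
Lemma 1 for the true plant gives $\|E_k\zeta\|^2\le\gamma^2\|\xi\|^2+\|X_k\xi\|^2$. By (F1) for the true plant, $\zeta=\Phi_k(\xi+Bv)+I_uv$. Hence, pointwise on the circle,
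$$X_{k+1}=S_kY_k,\qquad Y_k^*Y_k\preceq C_1(I+X_k^*X_k),$$
for a matrix $Y_k$ and a constant $C_1$.

Horn's inequality [19, Theorem 3.3.14] states that the ordered singular values satisfy
$$\sum_jf(\sigma_j(SY))\le\sum_jf(\sigma_j(S)\sigma_j(Y))$$
whenever $f(e^t)$ is increasing and convex. Apply it to $f(s)=\log(1+\alpha s^2)$, with $0<\alpha\le1$. Use $\sigma_j(Y_k)^2\le C_1(1+\sigma_j(X_k)^2)$ and
$$1+\alpha C_1s^2(1+x^2)\le(1+2C_1s^2)(1+\alpha x^2/2).$$
Integration gives
$$\mathcal H(\sqrt\alpha\,X_{k+1})\le2C_1\|S_k\|_2^2+\mathcal H(\sqrt{\alpha/2}\,X_k).$$
For $k>\Lambda$, iterate $\Lambda$ times. On $\mathcal G_k$,
$$\mathcal H(X_k)\le C\sum_{j=k-\Lambda}^{k-1}\|S_j\|_2^2+2^{-\Lambda}\|X_{k-\Lambda}\|_2^2.\tag{15}$$
The last term is at most $CN2^{-\Lambda}/\varepsilon\le CN/T$ for large $c_1$.

**Step 5: Closing the recursion.** By (2)–(4) and the choice of $\varepsilon$,
$$D_k\le C\big(\mathcal H(X_k)+N/T+\operatorname{tr}W_k\big).$$
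Insert (14) and (15), and use (6) and $\Lambda\lambda/L_0=1/c_3$. For $k>\Lambda$,
$$D_k\le C\bar h_k+(C/c_3)\max_{k-\Lambda<j\le k}h_j.\tag{16}$$
For large $c_3$, (13) now gives
$$h_{k+1}\le C\bar h_k+\tfrac14\max_{k-\Lambda<j\le k}h_j .$$

For $1\le k\le\Lambda+1$, we have $\bar h_k\ge cN$. In this range, $h_k\le h_1\le CN$, and $D_k\le CN$ by Lemma 3. Induction with (6), followed by (16), shows that on $\mathcal G_k$,
$$h_k+D_k\le C\bar h_k\qquad(k\ge1).\tag{17}$$

**Step 6: Summing the costs.** On $\mathcal G_k$, run epoch $k$ without the safeguard, starting from $x(t_k)$. The trajectory is its free response plus independent centered responses to $w$, $\nu$ and $z$. We bound the contribution of each to the running cost and to $\|x(t_{k+1})\|_{P_k}^2$.

- By (5), the free response contributes at most $(1+C\eta)\|x(t_k)\|^2_{P_k}$ in total.
- The response to $w$ has expected running cost at most $(t_{k+1}-t_k)J(K_k)$. Its terminal contribution is at most $CN$, because the map $w\mapsto P_k^{1/2}x(t_{k+1})$ has norm at most $2\gamma$ and rank at most $nN$.
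- The probing rule gives $\mathbb E\|\nu(t)\|^2\le mh_k$. The definition of $Z_k$ and (7) give $\mathbb E\|(A-I)(\mathbf 1\otimes z)\|^2\le Ch_k$. Since $Qx=Q\tilde x$, (5) and (9) bound the total expected contribution of $\nu$ and $z$ by $C(L_kh_k+N\Lambda^2)$.

Let $\alpha_k,\beta_k,\kappa_k$ be the expectations of $\|x(t_k)\|_{P_k}^2$, $\|x(t_{k+1})\|_{P_k}^2$ and the running cost, each multiplied by the indicator of $\mathcal G_k$. By (8) and (17),
$$\begin{aligned}\kappa_k+\beta_k&\le(1+C\eta)\alpha_k+(t_{k+1}-t_k)J^\star+CL_k\bar h_k,\\ \beta_k&\le(1+C\eta)\alpha_k+CL_k\bar h_k,\\ \alpha_{k+1}&\le(1+C\eta)\beta_k .\end{aligned}$$
There are at most $1/\eta$ epochs, and $\alpha_1\le CNL_0$. The last two inequalities therefore bound all $\alpha_k$ and $\beta_k$ by $C\sum_jL_j\bar h_j$. The first then telescopes up to an error of the same order.

On $\mathcal G$, these trajectories coincide with the actual one. Adding epoch $0$ and the contribution of $\mathcal G^c$ gives
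$$\operatorname{Reg}_T\le C\sum_kL_k\bar h_k\le CN\Lambda^2\min\{\sqrt{L_0T},\,L_0/\varrho\}.$$
Since $L_0=c_2c_3\Lambda^6$, the theorem follows. ∎

## Appendix D – Proof of Theorem 3

As in [5], we perturb the plant in directions that the optimal feedback barely reveals, and use Assouad's method.

*The instances.* Let $\alpha$ be a small absolute constant. Consider diagonal matrices $A,B$ with entries $a_i,b_i\in[0,2\alpha]$. The Riccati equation reads
$$P^\star=\Pi+AHA,\qquad H=(I+P^\star B^2)^{-1}P^\star,\qquad K^\star=-BHA .$$
The Riccati map is a contraction on the ball of radius $3$, in both the spectral norm and the maximum-row-sum norm. Thus $H=\Pi+O(\alpha^2)$ in both norms. Also, $H$ is $O(\alpha)$-Lipschitz in $(A,B)$ in the spectral norm. For small $\alpha$,
$$H_{ii}\ge\tfrac13,\qquad\sum_{j\ne i}|H_{ij}|\ge\tfrac14,\qquad\|A+BK^\star\|\le\tfrac12 .$$

Assume $r\le\alpha^4/(64N)$, and put $\beta=8\sqrt{Nr}/\alpha\le\alpha$. For identical agents $(\alpha,\beta)$, the optimal gain is $k\Pi$ with $|k|\le2\alpha\beta$.

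The case $T=1$ is trivial. Otherwise, let $\tau=\min\{T,\lfloor r^{-2}\rfloor\}\ge2$ and $s=c_0\tau^{-1/4}$, with $c_0\le\alpha$ small. For $\omega\in\{0,1\}^N$, define
$$a_i=\alpha-ks\omega_i,\qquad b_i=\beta+s\omega_i,$$
and denote the optimal gain by $K_\omega$. By the Cauchy–Schwarz inequality, each instance has $\varrho\ge(\alpha\beta/2)^2/(16N)=r$.

Let $\omega^i$ be $\omega$ with bit $i$ flipped. The Lipschitz estimate gives
$$\|K_\omega-kI\|_F^2\le CN(s^2+r),\qquad|K_\omega^{ii}-K_{\omega^i}^{ii}|\ge\alpha s/8.\tag{18}$$

*Regret and information.* We may assume that the policy has finite expected cost on all instances. Put $v=u-K_\omega x$, so that $x(t+1)=(A+BK_\omega)x+Bv+w$. By (1),
$$\operatorname{Reg}_T\ge\mathbb E\sum_{t<T}\|v(t)\|^2-\mathbb E\|x(T)\|_{P^\star}^2 .$$
The subtracted term is at most $CN+C\alpha^2\,\mathbb E\sum_{t<T}\|v(t)\|^2$. For small $\alpha$, it follows that
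$$\operatorname{Reg}_T\ge\tfrac12\mathcal R_\omega-CN,\qquad\mathcal R_\omega:=\mathbb E_\omega\sum_{t<\tau}\|v(t)\|^2.$$

Let $\bar{\mathcal R}$ be the average of $\mathcal R_\omega$ over $\omega$. It suffices to prove $\bar{\mathcal R}\ge cN\sqrt\tau$, so assume $\bar{\mathcal R}\le N\sqrt\tau$. For the laws $\mathbb P_\omega$ of the first $\tau$ steps, (18) gives
$$\sum_i\operatorname{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le\frac{s^2}2\,\mathbb E_\omega\sum_{t<\tau}\|u-kx\|^2\le Cs^2\big(\mathcal R_\omega+\tau N(s^2+r)\big).$$
The divergence averaged over $i$ and $\omega$ is thus at most $Cc_0^2$. For small $c_0$, Pinsker's inequality makes the average total variation distance at most $1/10$.

*Testing.* Put $F_{i,\omega}=\sum_{t<\tau}(u-K_\omega x)_i^2$. Pathwise,
$$F_{i,\omega}+F_{i,\omega^i}\ge\tfrac12\sum_{t<\tau}\big((K_\omega-K_{\omega^i})x(t)\big)_i^2 .$$
For $t\ge1$, each quantity being squared is conditionally Gaussian with variance at least $(\alpha s/8)^2$. Its absolute value exceeds $\alpha s/16$ with probability at least $3/5$. With probability at least $1/5$, this happens for at least half of these times. Therefore
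$$\mathbb E_\omega F_{i,\omega}+\mathbb E_{\omega^i}F_{i,\omega^i}\ge cs^2\tau\big(\tfrac15-\operatorname{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})\big).$$
Sum over $i$ and average over $\omega$ to obtain $\bar{\mathcal R}\ge cN\sqrt\tau$. ∎

## Appendix E – Proof of Theorem 4

Two Riccati pairs $(P,K)$ and $(P',K')$ for the same plant, with unit input weight and different state weights, satisfy
$$(I+B^\top PB)(K-K')=B^\top(P'-P)(A+BK').\tag{19}$$
This follows by substituting the gain formulas.

*(a)* Let $(P^d,K^d)$ be the block-diagonal optimal pair for state weight $I$. Then $P^\star\preceq P^d\preceq\bar pI$. Take a unit initial state $x$ supported on agent $i$. Consider any square-summable noise-free trajectory from $x$ with consensus cost $F\le\bar p$.

Its mean state $\bar x$ satisfies
$$\|\bar x(0)\|=1/N,\qquad\|\bar x(t+1)\|\le g\|\bar x(t)\|+CN^{-1/2}.$$
Hence $F_\tau=\sum_{t<\tau}\|\zeta_i(t)\|^2$ obeys $\sqrt{F_\tau}\le\sqrt F+C^\tau N^{-1/2}$.

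At some $t<\tau$, we have $\|x_i(t)\|^2\le F_\tau/\tau$. Switching agent $i$ to its own LQ gain at that time shows $\|x\|^2_{P^d}\le(1+\bar p/\tau)F_\tau$. Take the infimum over trajectories, and choose first $\tau$ and then $N$ large. This makes $x^\top(P^d-P^\star)x$ arbitrarily small, uniformly over $i$, $x$ and the network.

Since $0\preceq P^d-P^\star\preceq\bar pI$, the vector $(P^d-P^\star)x$ is also uniformly small. The matrix $A+BK^d$ is block diagonal, so (19) gives $(K^\star)^{ii}-(K^d)^{ii}\to0$ uniformly as $N\to\infty$.

For $v\in\mathcal Z$,
$$\big(I-A_i-B_i(K^d)^{ii}\big)v=-B_i(K^d)^{ii}v .$$
Lemma 1 with $M=I$, evaluated at $q=1$, gives $\|(K^d)^{ii}v\|\ge\|v\|/(g\gamma)$. For $N\ge N_0$, half of this bound holds for $(K^\star)^{ii}$. As $\dim\mathcal Z\ge m$, we conclude that $\varrho\ge(2g\gamma)^{-2}$.

*(b)* The substitution $x_i=\theta_i\tilde x_i$ makes the agents identical, with state weight $G\otimes I$, where $G=\operatorname{diag}(\theta)\Pi_N\operatorname{diag}(\theta)$. Take an orthonormal eigendecomposition $G=\sum_l\mu_lf_lf_l^\top$. There is one zero eigenvalue $\mu_0$, with $f_0$ proportional to $(\theta_j^{-1})_j$. The others lie in $[\underline\theta^2,\bar\theta^2]$.

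Let $P(\mu),k(\mu)$ be the single-agent pair for state weight $\mu I$, defined by the limit when $\mu=0$. Then
$$(K^\star)^{ij}=\theta_j^{-1}\sum_lf_{l,i}f_{l,j}k(\mu_l).$$
For a unit $e\in\mathbb R^m$, put $y_l=k(\mu_l)^\top e$ and $p_l=f_{l,i}^2$. Orthogonality gives
$$\sum_{j\ne i}\theta_j^2\big\|((K^\star)^{ij})^\top e\big\|^2=\sum_{l<l'}p_lp_{l'}\|y_l-y_{l'}\|^2\ge p_0(1-p_0)\min_{l\ne0}\|y_l-y_0\|^2 .$$
Here $p_0(1-p_0)\ge c/N$.

We have $P(\mu)-P(0)\succeq\mu I$, and $A_\circ+B_\circ k(0)=(I+B_\circ B_\circ^\top P(0))^{-1}A_\circ$ is invertible. By (19), $k(\mu)-k(0)$ has full row rank for $\mu>0$. Continuity on $[\underline\theta^2,\bar\theta^2]$ bounds the minimum from below, which proves (b).

*(c)* The set of stabilizable networks is open. It is connected, since $(sA,B)$ remains stabilizable for $0\le s\le1$. Remove the set
$$\det(I-A_1\otimes A_1)=\det(I-A_2\otimes A_2)=0 .$$
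This algebraic set has codimension two, so the remainder is connected.

On the remainder, the agents share no unit-circle eigenvalue, and thus $(A,\Pi)$ has no unobservable mode on the circle. Therefore $P^\star$ is the stabilizing solution, and it is real analytic in $\Theta$ by the implicit function theorem.

Each function $\det\sum_{j\ne i}(K^\star)^{ij}((K^\star)^{ij})^\top$ is then analytic. By the proof of (b), it is nonzero for identical agents with $A_i=I/2$ and $B_i$ of full column rank. Its zero set therefore has measure zero. ∎
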